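\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{\bf Conservative Bandits under Adversarial Rewards:\\ Pathwise Safety and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conservative bandit algorithm must keep its cumulative reward above a fraction $1-\alpha$ of that of a default arm at all times. For $K$ adversarial arms and default reward $\mu_0$, Wu, Shariff, Lattimore and Szepesv\'ari (2016) met this constraint at an additive regret price of order $K/(\alpha\mu_0)^2$, up to logarithms, and left open whether the quadratic dependence is necessary. We show that it is not, and we determine the minimax regret up to universal constants. For all $K\ge2$, $\mu_0\le1/2$, $\alpha$ and horizons $T$, it is $\min\{T,\sqrt{KT}+K/\alpha\}$ against oblivious adversaries and $\min\{T,\sqrt{KT}+(K+\log(1+\alpha\mu_0T))/\alpha\}$ against adaptive adversaries. The algorithms attaining these rates satisfy the constraint on every sample path. We also prove a high-probability bound for finite policy classes, and give a black-box reduction whose price is nearly linear in $1/\alpha$ even when the default reward is adversarial and unobserved.
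\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning algorithms are usually deployed where some decision rule is already in service. A retailer has a standing recommendation, an advertiser has a standing campaign, and a clinic has a standard of care. Exploration may uncover something better, but the operator will rarely accept a long period of poor results in the meantime. A bound on regret at the end of the horizon does not exclude such a period.

\citet{wu2016} formalized this concern as the \emph{conservative bandit} problem. A learner chooses repeatedly between a default arm with known reward $\mu_0$ and $K$ other arms, and sees only the reward of its choice. After every round, its cumulative reward must be at least $1-\alpha$ times what the default would have earned. The learner thus receives an allowance of $\alpha\mu_0$ per round and may never overdraw it. The regret in excess of the usual $\sqrt{KT}$ is the \emph{price} of the constraint.

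For independent and identically distributed rewards, \citet{wu2016} obtained a price of order $K/(\alpha\mu_0)$ up to logarithms. For adversarial rewards, their price was $K/(\alpha\mu_0)^2$, and they left open whether this higher cost is intrinsic. The difference matters in the regime for which the model was designed. With a tolerance of one percent and $\mu_0=1/2$, the adversarial bound says nothing during the first $40{,}000K$ rounds, even before logarithmic factors are counted.

The difficulty comes from the rounds in which the learner cannot afford to explore. The standard method runs an ordinary bandit algorithm and substitutes the default whenever the budget is too low. With stationary rewards, these substitutions are cheap if the best arm is close to the default, and they stop early if it is not. An adversary can instead put all of an arm's advantage into the substituted rounds, where the learner observes nothing.

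In this paper, we make such rounds rare. Our learner explores at a randomized rate that rises and falls with a ledger of its past gains. A profitable period is then sampled wherever the adversary places it, and the sampled profits pay for a higher rate. This gives the optimal regret against adaptive adversaries. A separate starting phase gives the optimal regret against oblivious adversaries, which turns out to be smaller.

\subsection{Related Work}

The closest work is \citet{wu2016}. Most later research on their constraint concerns stochastic environments. It includes linear contextual bandits \citep{kazerouni2017}, constraints on realized rewards \citep{du2021}, and reductions that cover reinforcement learning \citep{yang2022}. These analyses rely on the reward distributions being fixed over time.

A second line of work asks for much smaller regret against one comparator than against the rest. With full information, this was studied by \citet{evendar2008}, \citet{kapralov2011} and \citet{sani2014}. \citet{lattimore2015} characterized the corresponding tradeoff for bandits. Suitably tuned, his bounds give a price of order $K/(\alpha\mu_0)$ up to logarithms when the constraint is imposed only in expectation and only at the final round. \citet{muller2025} obtain constant expected regret against a baseline distribution that gives every action positive probability, and \citet{hu2026a,hu2026b} prove related guarantees with delays and with semi-bandit feedback. These results control an expected shortfall. Our constraint concerns the realized reward at every time, relative to a single arm.

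We use several standard tools. The arms are weighted by the polynomial potential of \citet{audibert2010}, or by exponential weights over policies \citep{auer2002} with the logarithmic reward estimate of \citet{audibert2010}. Controlling how often a bandit algorithm acts, and importance-weighting its feedback, is familiar from \citet{agarwal2017}. The stages in Section~\ref{subsec:blackbox} follow the doubling pattern of \citet{evendar2008} and \citet{muller2025}.

\subsection{Our contributions and paper organization}

We propose Paced Adversarial Conservative Exploration (PACE) and obtain three results.

First, PACE satisfies the constraint on every sample path at a price of order $\{K+\log(1+\alpha\mu_0T)\}/\alpha$ against adaptive adversaries. This answers the question of \citet{wu2016}. The price is linear in $1/\alpha$ up to the logarithm, and it contains no factor $1/\mu_0$. A similar bound holds with high probability and for finite policy classes.

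Second, we determine the minimax regret up to universal constants for both kinds of adversary. The logarithm can be removed when the rewards are fixed in advance, and it cannot be removed when the adversary reacts to the learner's past actions.

Third, we give a reduction that makes any algorithm with anytime regret $\sqrt{Dn}$ conservative with high probability, at a price of order $D/(\alpha\mu_0)$ times one logarithm. The reduction of \citet{wu2016} has price $D/(\alpha\mu_0)^2$. Ours also allows an adversarial default whose reward is seen only when it is played.

Section~\ref{sec:problem} defines the problem, Section~\ref{sec:method} describes PACE, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation and Performance Criteria}
\label{sec:problem}

\subsection{Adversarial bandits with a default arm}

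There are arms $0,1,\ldots,K$ and rounds $t=1,\ldots,T$. In round $t$, an adversary chooses rewards $X_{t,1},\ldots,X_{t,K}\in[0,1]$. The default arm has the known reward $X_{t,0}=\mu_0\in(0,1]$. Without seeing the adversary's choice, the learner draws an arm $I_t$ and observes $X_{t,I_t}$.

An \emph{oblivious} adversary fixes all rewards before the first round. An \emph{adaptive} adversary chooses the rewards of round $t$ as a possibly randomized function of the actions and rewards in earlier rounds. Both may know the learner's algorithm. We call
\[
 g_{t,i}=X_{t,i}-\mu_0\in[-\mu_0,1-\mu_0]
\]
the \emph{gain} of arm $i$, and write $g_t=g_{t,I_t}$. We use $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\subsection{The conservative constraint and regret}

Fix $\alpha\in(0,1]$. A learner is \emph{conservative} if, almost surely and against every adversary under consideration,
\begin{equation}
 \sum_{s=1}^tX_{s,I_s}\ge(1-\alpha)\mu_0t\qquad\text{for all }t\le T.
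 \label{eq:constraint}
\end{equation}
Equivalently, the \emph{budget} $Z_t=\sum_{s\le t}(g_s+\alpha\mu_0)$ is never negative. The regret is
\[
 \Reg_T=\max_{0\le i\le K}\E\sum_{t=1}^T(X_{t,i}-X_{t,I_t}).
\]
Let $\mathfrak R_T^{\mathrm{obl}}$ and $\mathfrak R_T^{\mathrm{ad}}$ be the smallest worst-case values of $\Reg_T$ achievable by conservative learners against oblivious and adaptive adversaries, respectively. Against an adaptive adversary, $\Reg_T$ is often called the pseudo-regret. Theorem~\ref{thm:hp} bounds the realized regret as well.

\section{Paced Adversarial Conservative Exploration}
\label{sec:method}

PACE has two components. A weighting rule decides which arms to favor, and a scalar ledger decides how often to follow that rule.

\subsection{Weighting the arms}

\begin{definition}[Weighting rule]
\label{def:rule}
A \emph{weighting rule of level $\gamma$} maintains a real potential $\Phi$. Before each draw, it outputs a probability vector $(w_0,\ldots,w_K)$ and numbers $\xi_1,\ldots,\xi_K>0$ with $\sum_i\xi_i\le\gamma$. Drawing arm $0$ leaves its state unchanged. If an arm $i\ge1$ is drawn with probability $p_i\ge\xi_i$ and has gain $g\in[-1,1)$, then the increment $d$ of the potential satisfies
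\begin{equation}
 d\le\frac{w_ig}{p_i-\xi_ig}.
 \label{eq:rule}
\end{equation}
\end{definition}

The \emph{polynomial rule} takes $\eta=\gamma/\sqrt K$. It keeps estimates $\widehat G_0,\ldots,\widehat G_K$, initially zero, and adds $g/p_i$ to $\widehat G_i$ when arm $i\ge1$ is drawn. Its potential and outputs are
\begin{equation}
 \Phi=\min_{\lambda>\max_j\widehat G_j}\bigg\{\lambda+\sum_{j=0}^K\frac1{\eta^2(\lambda-\widehat G_j)}\bigg\},
 \qquad w_i=\frac1{\eta^2(\lambda-\widehat G_i)^2},
 \qquad \xi_i=\eta\sqrt{w_i},
 \label{eq:poly}
\end{equation}
where $w_i$ is evaluated at the minimizing $\lambda$.

The \emph{exponential rule} applies when each of $N$ policies $\pi$ recommends an arm $\pi_t$ before round $t$. The adversary may choose these recommendations. The rule takes $\eta=\gamma/K$, keeps weights $u_\pi$, initially one, and sets
\[
 \Phi=\frac1\eta\log\sum_\pi u_\pi,
 \qquad w_i=\frac{\sum_{\pi:\pi_t=i}u_\pi}{\sum_\pi u_\pi},
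 \qquad \xi_i=\eta.
\]
When arm $i\ge1$ is drawn, it divides $u_\pi$ by $1-\eta g/p_i$ for every $\pi$ with $\pi_t=i$.

\begin{lemma}
\label{lem:rules}
The polynomial and exponential rules are weighting rules of level $\gamma$.
\end{lemma}

\subsection{Adaptive learning of the exploration rate}

Set
\[
 a=\frac{\alpha}{50},\qquad M=9+\alpha\mu_0T,\qquad \varphi(y)=\frac1y-\frac1{y+M},
\]
and fix a weighting rule of level $\gamma\le a$. When the ledger has value $y$, PACE draws from
\begin{equation}
 p_i=qw_i+\xi_i\quad(i\ge1),\qquad p_0=1-\sum_{i\ge1}p_i,
 \qquad\text{where}\quad \frac1q=1+2\gamma+\frac{\varphi(y)}a.
 \label{eq:sampling}
\end{equation}
This is a probability vector because $q\le1/(1+2\gamma)\le1-\gamma$. While $y$ is below both $M$ and $1/\alpha$, the rate $q$ is of order $\alpha y$.

After drawing an arm $i\ge1$ with gain $g$, PACE forms the ledger entry
\begin{equation}
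 r=g^+-\theta g^-,\qquad \theta=\frac{qw_i}{qw_i+2\xi_i}.
 \label{eq:entry}
\end{equation}
For arm $0$, it takes $\theta=1$ and $r=0$. The ledger then moves to
\begin{equation}
 y'=y+r^+-\{1-18\varphi(y)\}^+\,r^-.
 \label{eq:ledger}
\end{equation}
Gains are credited in full, while part of each loss is written off. The write-offs prevent an adversary from accumulating regret by moving the ledger up and down repeatedly. Their expected size per round is less than the allowance $\alpha\mu_0$. The next lemma is deterministic.

\begin{lemma}[Ledger inequalities]
\label{lem:ledger}
Let $B\ge0$ and $y_1=8+B$. Apply \eqref{eq:ledger} to arbitrary entries $r_1,r_2,\ldots\in[-1,1]$, and write $\varphi_k=\varphi(y_k)$. Then $y_k\ge8$ for all $k$, and for every $n$,
\begin{align}
 \sum_{k\le n}r_k&\ge-B-18\sum_{k\le n}\varphi_kr_k^-,\label{eq:ledger-budget}\\
 \sum_{k\le n}\varphi_kr_k&\le\Lambda_B+\frac8M\sum_{k\le n}\varphi_kr_k^-,
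 \qquad \Lambda_B:=\log\Big(1+\frac M{7+B}\Big).\label{eq:ledger-regret}
\end{align}
\end{lemma}

The first inequality limits the learner's losses. The second limits the gain missed by not following the weighting rule in every round. Algorithm~\ref{alg:pace} combines the two components with a budget check like that of \citet{wu2016}. The check will intervene in only $O(1/\alpha)$ rounds on average.

\begin{algorithm}[ht]
\caption{Paced adversarial conservative exploration (PACE)}
\label{alg:pace}
\begin{algorithmic}[1]
\REQUIRE $\alpha$, $\mu_0$, $T$; a weighting rule of level $\gamma\le a$; an initial budget $B\ge0$.
\STATE Set $z\gets B$ and $y\gets8+B$.
\FOR{each round $t$}
\IF{$z<\mu_0$}
\STATE Play arm $0$ and call the round \emph{forced}.
\ELSE
\STATE Obtain $(w,\xi)$, draw $I_t$ from \eqref{eq:sampling}, and observe $g_t$.
\STATE Update the weighting rule, and update $y$ by \eqref{eq:entry} and \eqref{eq:ledger}.
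\ENDIF
\STATE Set $z\gets z+g_t+\alpha\mu_0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A starting phase for oblivious rewards}
\label{subsec:start}

Against an oblivious adversary, we first collect a budget of $1/\alpha$ by a different method. Each arm $i\ge1$ has an account $Q_i$, initially zero. In round $t$, draw $J_t$ uniformly from $\{1,\ldots,K\}$ and $H_t\sim\operatorname{Bernoulli}(\gamma)$, all independently. Play arm $J_t$ if
\[
 Q_{J_t}>0,\qquad\text{or}\qquad H_t=1\ \text{ and }\ \sum_{s\le t}H_s\le\alpha t,
\]
and then replace $Q_{J_t}$ by $(Q_{J_t}+g_t)^+$. Otherwise, play the default. Thus a coin occasionally opens a trial of an arm, and the trial lasts as long as it shows a profit.

The phase ends after the first round $\sigma$ in which some account reaches $1/\alpha$, with $\sigma=T$ if there is no such round. PACE is then run on the remaining rounds with $B=1/\alpha$ and unchanged values of $M$ and $\gamma$.

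\section{Theoretical Guarantees}
\label{sec:theory}

We give the upper bounds first, then the matching lower bounds, and finally the reduction.

\subsection{Safety and regret bounds}

The results of this subsection hold for all $K,T\ge1$ and $\alpha,\mu_0\in(0,1]$.

\begin{theorem}[Adaptive adversaries]
\label{thm:adaptive}
Run PACE with $B=0$ and the polynomial rule of level $\gamma=\min\{a,\sqrt{K/T}\}$. Then \eqref{eq:constraint} holds on every sample path, and against every adaptive adversary,
\[
 \Reg_T\le7\sqrt{KT}+\frac{260K+50\log(1+\alpha\mu_0T)}{\alpha}.
\]
\end{theorem}

The price has two parts, and they add. The term $K/\alpha$ is the cost of learning which arm to favor under a limited allowance. The logarithmic term is the cost of raising the exploration rate, since each doubling of the ledger costs regret of order $1/\alpha$.

\begin{theorem}[High probability and policy classes]
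\label{thm:hp}
Let $\delta\in(0,1)$ and $L=\log(3N/\delta)$. Run PACE with $B=0$ and the exponential rule of level $\gamma=\min\{a,\sqrt{KL/T}\}$. Then \eqref{eq:constraint} holds on every sample path. Against every adaptive adversary, with probability at least $1-\delta$,
\[
 \max_\pi\sum_{t=1}^T(X_{t,\pi_t}-X_{t,I_t})\le8\sqrt{KLT}+\frac{260KL+50\log(1+\alpha\mu_0T)}{\alpha}.
\]
\end{theorem}

With the $K+1$ constant policies, this is a high-probability guarantee of the kind proved by \citet{wu2016}, with $K/\alpha$ in place of $K/(\alpha\mu_0)^2$ up to logarithms.

\begin{theorem}[Oblivious adversaries]
\label{thm:oblivious}
Run the procedure of Section~\ref{subsec:start} with the polynomial rule and $\gamma=\min\{a,\sqrt{K/T}\}$. Then \eqref{eq:constraint} holds on every sample path, and against every oblivious adversary,
\[
 \Reg_T\le63\sqrt{KT}+\frac{510K}{\alpha}.
\]
\end{theorem}

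By conditioning on the rewards, Theorem~\ref{thm:oblivious} also applies to stochastic arms with values in $[0,1]$. This is consistent with the lower bound of order $K/(\alpha\mu_0)$ in \citet{wu2016}. That bound allows unbounded sub-Gaussian rewards, whereas here a single pull can lose at most $\mu_0$.

\subsection{Minimax regret}

\begin{theorem}[Regret lower bounds]
\label{thm:lower}
Let $K\ge2$ and $\mu_0\le1/2$. In each part, consider any learner that violates \eqref{eq:constraint} with probability at most $1/4$ against every adversary of the stated kind.
\begin{enumerate}
\item[(i)] Some oblivious adversary forces $\Reg_T\ge c\min\{T,\sqrt{KT}+K/\alpha\}$, where $c>0$ is universal.
\item[(ii)] If $m=\min\{\alpha\mu_0T/8,\,1/(64\alpha)\}\ge2$, then some adaptive adversary forces
\[
 \Reg_T\ge\frac{\log(1+m/2)}{102\,\alpha}.
\]
\end{enumerate}
\end{theorem}

The adversary in part (ii) offers a fair gamble whenever the learner explores quickly relative to its budget, and a favorable gamble otherwise. Fast exploration makes the budget so volatile that its logarithm does not grow. Slow exploration lets the logarithm grow, but the learner then declines most of the favorable gambles.

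\begin{corollary}[Minimax optimality]
\label{cor:minimax}
For all $K\ge2$, $T\ge1$, $\alpha\in(0,1]$ and $\mu_0\in(0,1/2]$,
\begin{align*}
 \mathfrak R_T^{\mathrm{obl}}&\asymp\min\Big\{T,\ \sqrt{KT}+\frac K\alpha\Big\},\\
 \mathfrak R_T^{\mathrm{ad}}&\asymp\min\Big\{T,\ \sqrt{KT}+\frac{K+\log(1+\alpha\mu_0T)}\alpha\Big\},
\end{align*}
where $\asymp$ hides only universal constants.
\end{corollary}

Without the constraint, the two minimax regrets have the same order \citep{audibert2010}. With it, their ratio is unbounded. For $K=2$, $\mu_0=1/2$ and $T=\lceil\alpha^{-2}\rceil$, they are of orders $1/\alpha$ and $\log(1/\alpha)/\alpha$ as $\alpha\to0$.

\begin{remark}
For fixed $\mu_0\in(1/2,1)$, the corollary holds with constants depending on $\mu_0$. The upper bounds already cover this case. For the lower bounds, restrict the rewards to $[2\mu_0-1,1]$. After an affine rescaling, this is the problem with default reward $1/2$ and tolerance $\min\{1,\alpha\mu_0/(1-\mu_0)\}$.
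\end{remark}

\subsection{General actions and an unobserved default}
\label{subsec:blackbox}

Now let $\mathcal A$ be any action set containing a default action $0$. In round $t$, an adaptive adversary chooses a function $X_t:\mathcal A\to[0,1]$ from a fixed class, subject to $X_t(0)\ge\mu_0$. The learner knows $\mu_0$ and observes only $X_t(I_t)$. It therefore cannot compute its own budget.

\begin{assumption}[Base algorithm]
\label{ass:base}
For some $\delta\in(0,1)$ and $D\ge\max\{1,\log(1/\delta)\}$, a base algorithm has the following property. For every adaptive adversary using the class and every $u\in\mathcal A$, with probability at least $1-\delta$, its realized regret against $u$ after $n$ rounds is at most $\sqrt{Dn}$ for all $n\le T$.
\end{assumption}

Put $b=\alpha\mu_0/2$. The reduction first plays the default for $\lceil160D/b\rceil$ rounds. It then runs one stage for each power of two $q\in[b,1/2]$, in increasing order, with $h=Dq/b$ and a fresh copy of the base algorithm.

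Each round of a stage is independently made a \emph{call} with probability $q$, a \emph{control} with probability $q$, and neither otherwise. On a call, the base algorithm acts and receives its feedback. In all other rounds the default is played. Let $\widehat S$ be the total reward on calls minus the total reward on controls within the stage. The stage ends when $\widehat S\ge400h$ or after $\lceil400h/b\rceil$ rounds, whichever comes first. After the last stage, a fresh copy of the base algorithm acts in every remaining round.

\begin{theorem}[Black-box reduction]
\label{thm:blackbox}
Suppose Assumption~\ref{ass:base} holds, and let $\ell=\log_2\{4/(\alpha\mu_0)\}$. For every $u\in\mathcal A$, with probability at least $1-6\ell\delta$, the reduction satisfies $\sum_{s\le t}X_s(I_s)\ge(1-\alpha)\sum_{s\le t}X_s(0)$ for all $t\le T$, and
\[
 \sum_{t=1}^T\{X_t(u)-X_t(I_t)\}\le\sqrt{DT}+\frac{1400\,\ell D}{\alpha\mu_0}.
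\]
\end{theorem}

For example, the anytime version of Exp3-IX \citep{neu2015} and a union bound over $n$ give $D=O\{K\log^2(2KT/\delta)\}$ for $K+1$ arms. The price is then $K/(\alpha\mu_0)$ up to logarithms, although all the arms, including the default, are adversarial.

\section{Conclusion}
\label{sec:conclusion}

The quadratic price of conservative exploration under adversarial rewards is not intrinsic. The optimal price is $K/\alpha$ when the rewards are fixed in advance, and an adaptive adversary adds $\log(1+\alpha\mu_0T)/\alpha$. Both rates can be attained without ever violating the constraint, and neither improves if a violation probability of $1/4$ is permitted.

Some questions remain. We have not optimized the numerical constants or determined the dependence on $1-\mu_0$ as $\mu_0\to1$. For an unobserved default, the correct logarithmic factors and the correct dependence on $\mu_0$ are also unknown.

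\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2017)]{agarwal2017}
Agarwal, A., H. Luo, B. Neyshabur, and R. E. Schapire (2017). Corralling a band of bandit algorithms. In \emph{Conference on Learning Theory}.

\bibitem[Audibert and Bubeck(2010)]{audibert2010}
Audibert, J.-Y. and S. Bubeck (2010). Regret bounds and minimax policies under partial monitoring. \emph{Journal of Machine Learning Research} 11, 2785--2836.

\bibitem[Auer et al.(2002)]{auer2002}
Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32, 48--77.

\bibitem[Du et al.(2021)]{du2021}
Du, Y., S. Wang, and L. Huang (2021). A one-size-fits-all solution to conservative bandit problems. In \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Even-Dar et al.(2008)]{evendar2008}
Even-Dar, E., M. Kearns, Y. Mansour, and J. Wortman (2008). Regret to the best vs.\ regret to the average. \emph{Machine Learning} 72, 21--37.

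\bibitem[Freedman(1975)]{freedman1975}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

\bibitem[Hu et al.(2026a)]{hu2026a}
Hu, T., L. Cai, and E.-V. Vlatakis-Gkaragkounis (2026a). Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351.

\bibitem[Hu et al.(2026b)]{hu2026b}
Hu, T., L. Cai, and E.-V. Vlatakis-Gkaragkounis (2026b). Three worlds for the price of a logarithm: Baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245.

\bibitem[Kapralov and Panigrahy(2011)]{kapralov2011}
Kapralov, M. and R. Panigrahy (2011). Prediction strategies without loss. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Kazerouni et al.(2017)]{kazerouni2017}
Kazerouni, A., M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy (2017). Conservative contextual linear bandits. In \emph{Advances in Neural Information Processing Systems}.

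\bibitem[Lattimore(2015)]{lattimore2015}
Lattimore, T. (2015). The Pareto regret frontier for bandits. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[M\"uller et al.(2025)]{muller2025}
M\"uller, A., J. Schneider, S. Skoulakis, L. Viano, and V. Cevher (2025). Best of both worlds: Regret minimization versus minimax play. In \emph{International Conference on Machine Learning}.

\bibitem[Neu(2015)]{neu2015}
Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Sani et al.(2014)]{sani2014}
Sani, A., G. Neu, and A. Lazaric (2014). Exploiting easy data in online optimization. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Wu et al.(2016)]{wu2016}
Wu, Y., R. Shariff, T. Lattimore, and C. Szepesv\'ari (2016). Conservative bandits. In \emph{International Conference on Machine Learning}. arXiv:1602.04282.

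\bibitem[Yang et al.(2022)]{yang2022}
Yang, Y., T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. S. Du (2022). A reduction-based framework for conservative bandits and reinforcement learning. In \emph{International Conference on Learning Representations}.

\end{thebibliography}

\appendix

\section{Proofs of the Theoretical Results}

We repeatedly use Ville's inequality: a nonnegative supermartingale started at one ever reaches $e^x$ with probability at most $e^{-x}$. We also use that a random variable $U\in[0,1]$ satisfies
\begin{equation}
 \E e^U\le1+(e-1)\E U\le e^{2\E U}.
 \label{eq:mgf}
\end{equation}

\subsection{Weighting rules and the ledger}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
For the polynomial rule, the objective in \eqref{eq:poly} is strictly convex and diverges at both ends of its domain. Its first-order condition is $\sum_{j=0}^Kw_j=1$. By the Cauchy--Schwarz inequality, $\sum_{i\ge1}\xi_i\le\eta\sqrt K=\gamma$.

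Before an update of arm $i$, we have $\lambda-\widehat G_i=1/\xi_i$. Since $g/p_i<1/\xi_i$, the same $\lambda$ is admissible after the update. Evaluating the new objective at this $\lambda$ gives
\[
 d\le\frac1{\eta^2}\bigg\{\frac1{1/\xi_i-g/p_i}-\xi_i\bigg\}
 =\frac{\xi_i^2}{\eta^2}\cdot\frac g{p_i-\xi_ig}=\frac{w_ig}{p_i-\xi_ig}.
\]

For the exponential rule, $\sum_i\xi_i=\gamma$ and $1-\eta g/p_i>0$. The total weight is multiplied by $1+w_i\eta g/(p_i-\eta g)$. Hence \eqref{eq:rule} follows from $\log(1+x)\le x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
The function $\varphi(y)=M/\{y(y+M)\}$ is decreasing, and $\varphi(9)\ge1/18$ because $M\ge9$. The ledger therefore cannot decrease from a value in $[8,9]$. From a larger value it decreases by at most one. This proves $y_k\ge8$.

Next, \eqref{eq:ledger} gives $y_{k+1}-y_k\le r_k+18\varphi_kr_k^-$. Summing and using $y_{n+1}-y_1\ge-B$ proves \eqref{eq:ledger-budget}.

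For \eqref{eq:ledger-regret}, define $\Psi(y)=\int_8^y\varphi(x-1)\,dx$, and consider one update from $y$ to $y'$. If $r\ge0$, then $\Psi(y')-\Psi(y)\ge\varphi(y)r$, because $x-1\le y$ on $[y,y']$. If $r<0$, then
\[
 \Psi(y)-\Psi(y')\le r^-\{1-18\varphi(y)\}^+\varphi(y-2).
\]
For $y\ge8$, the last two factors satisfy
\[
 \{1-18\varphi(y)\}^+\le1-4\varphi(y)\le1-\frac4y+\frac4M,
 \qquad
 \varphi(y-2)\le\frac{\varphi(y)}{(1-2/y)^2}\le\frac{\varphi(y)}{1-4/y}.
\]
Their product is at most $(1+8/M)\varphi(y)$. In both cases, therefore,
\[
 \varphi(y)r\le\Psi(y')-\Psi(y)+\frac8M\varphi(y)r^-.
\]
Summing this inequality proves \eqref{eq:ledger-regret}, since $\Psi(y_{n+1})-\Psi(y_1)\le\int_{7+B}^\infty\varphi(x)\,dx=\Lambda_B$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:adaptive} and~\ref{thm:hp}}

Both theorems follow from one inequality. Let $F$ be the number of forced rounds, and let $\Phi_0$ and $\Phi_{\mathrm{end}}$ be the initial and final potentials. A primed sum ranges over unforced rounds. Since $g_t=0$ in forced rounds, $\sum'g_t=\sum g_t$.

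\begin{proposition}
\label{prop:accounting}
Run PACE for at most $T$ rounds against an adaptive adversary, with any $B\ge0$ and any weighting rule of level $\gamma\le a$. Then $z$ is never negative, and
\begin{equation}
 \Phi_{\mathrm{end}}-\Phi_0+F\le\sum_tg_t+V+2\gamma T+\frac{50\Lambda_B+27+8W}{\alpha},
 \label{eq:master}
\end{equation}
where $V$ and $W$ are nonnegative random variables satisfying, for all $x\ge0$,
\[
 \E V\le2\gamma T,\qquad\Pbb(V\ge4\gamma T+x)\le e^{-x},\qquad\Pbb(W\ge x)\le e^{-x/4}.
\]
\end{proposition}

\begin{proof}
A forced round increases $z$. An unforced round starts with $z\ge\mu_0$ and has $g_t\ge-\mu_0$. Thus $z$ stays nonnegative.

\medskip\noindent\textit{Step 1: bound the write-offs.}
In an unforced round, let $\varphi_t$ be the value of $\varphi(y)$ used in \eqref{eq:sampling}, and define
\[
 v_t=1-\theta_t\in[0,1],\qquad c_t=v_t+18\varphi_t\ind\{I_t\ne0\}.
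\]
Since $\varphi_t\le1/8$, we have $c_t\in[0,4]$. Write $\E_t$ for expectation given the past and the adversary's choices in round $t$. Then
\[
 \E_tv_t=\sum_{i\ge1}(q_tw_{t,i}+\xi_{t,i})\frac{2\xi_{t,i}}{q_tw_{t,i}+2\xi_{t,i}}\le2\gamma.
\]
The conditional probability of $I_t\ne0$ is at most $q_t+\gamma$, and $q_t\varphi_t\le a$. Hence
\[
 \E_tc_t\le2\gamma+18(a+\gamma/8)\le23a\le\alpha/2.
\]
Let $V=\sum'v_t$ and $W=\max_{t\ge0}\sum'_{s\le t}(c_s-\alpha)$. By \eqref{eq:mgf}, the processes $\exp\sum'_{s\le t}(v_s-4\gamma)$ and $\exp\sum'_{s\le t}(c_s-\alpha)/4$ are supermartingales. Ville's inequality gives the two tail bounds, and $\E_tv_t\le2\gamma$ gives the bound on $\E V$.

\medskip\noindent\textit{Step 2: count the forced rounds.}
By \eqref{eq:entry}, $g_s=r_s-v_sg_s^-$ and $r_s^-\le g_s^-\le\mu_0\ind\{I_s\ne0\}$. Therefore \eqref{eq:ledger-budget} gives, for every $t$,
\[
 \sum_{s<t}g_s\ge-B-\mu_0\sideset{}{'}\sum_{s<t}c_s.
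\]
Suppose $F\ge1$. Let $t$ be the last forced round, and let $n$ be the number of unforced rounds before it. At the start of round $t$,
\[
 \mu_0>z=B+\sum_{s<t}g_s+\alpha\mu_0(n+F-1)\ge\mu_0\{\alpha(F-1)-W\}.
\]
Thus $F\le(2+W)/\alpha$. This also holds if $F=0$.

\medskip\noindent\textit{Step 3: bound the potential.}
Consider an unforced round with $I_t=i\ge1$. If $g_t\ge0$, the denominator in \eqref{eq:rule} is positive and at least $q_tw_{t,i}$, so $d_t\le g_t/q_t$. If $g_t<0$, it is positive and at most $q_tw_{t,i}+2\xi_{t,i}$, so $d_t\le\theta_tg_t/q_t$. If $I_t=0$, then $d_t=r_t=0$. In every case,
\[
 d_t\le\frac{r_t}{q_t}=r_t+2\gamma r_t+\frac{\varphi_tr_t}a\le g_t+v_t+2\gamma+\frac{\varphi_tr_t}a.
\]
Moreover, $18\varphi_tr_t^-\le\mu_0c_t$ and $\sum'c_t\le W+\alpha T$. By \eqref{eq:ledger-regret} and the choice of $M$,
\[
 \sideset{}{'}\sum_t\varphi_tr_t\le\Lambda_B+\frac{8\mu_0(W+\alpha T)}{18M}\le\Lambda_B+\frac W8+\frac12.
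\]
Sum the bounds on $d_t$, substitute $a=\alpha/50$, and add the bound on $F$. This gives \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For $B=0$, the variable $z$ equals the budget, so \eqref{eq:constraint} holds. We bound the regret for general $B$, which will be needed below.

For the polynomial rule, $\Phi_0=2\sqrt{K+1}/\eta\le3K/\gamma$, and the final estimates satisfy $\widehat G_i\le\Phi_{\mathrm{end}}$. The estimates are unbiased on unforced rounds. Hence, for every arm $i$, including arm $0$,
\[
 \E\sum_tg_{t,i}\le\E\sideset{}{'}\sum_tg_{t,i}+\E F=\E\widehat G_i+\E F\le\E(\Phi_{\mathrm{end}}+F).
\]
Take expectations in \eqref{eq:master} and use $\E W\le4$. This yields
\begin{equation}
 \E\sum_t(g_{t,i}-g_t)\le\frac{3K}\gamma+4\gamma T+\frac{50\Lambda_B+59}\alpha
 \le7\sqrt{KT}+\frac{150K+50\Lambda_B+59}\alpha.
 \label{eq:general-B}
\end{equation}
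The theorem follows from $\Lambda_0=\log\{(16+\alpha\mu_0T)/7\}\le1+\log(1+\alpha\mu_0T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
The constraint again follows from $z\ge0$. In an unforced round, $1/u_\pi$ is multiplied by a positive factor with conditional mean $1-\eta g_{t,\pi_t}\le\exp(-\eta g_{t,\pi_t})$. This includes the case $\pi_t=0$, in which the factor is one. Thus $u_\pi^{-1}\exp(\eta\sum'_{s\le t}g_{s,\pi_s})$, with $u_\pi$ taken after round $t$, is a supermartingale started at one. By a union bound, with probability at least $1-\delta/3$, every policy satisfies
\[
 \sum_tg_{t,\pi_t}\le F+\frac{\log u_\pi+L}\eta\le F+\Phi_{\mathrm{end}}+\frac L\eta.
\]
Outside a further event of probability $2\delta/3$, we have $V\le4\gamma T+L$ and $W\le4L$. Since $\Phi_0=(\log N)/\eta\le L/\eta$, inequality \eqref{eq:master} bounds the realized regret by
\[
 \frac{2KL}\gamma+6\gamma T+L+\frac{50\Lambda_0+27+32L}\alpha.
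\]
The first two terms sum to at most $8\sqrt{KLT}+100KL/\alpha$. The bound on $\Lambda_0$ and $L\ge1$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oblivious}}

\begin{proof}
Fix the reward table, and put $B=1/\alpha$.

\medskip\noindent\textit{Step 1: verify the constraint.}
A trial of arm $i$ begins when the arm is played with $Q_i=0$, and ends at the first update that leaves $Q_i=0$. A completed trial has total gain at least $-\mu_0$. An ongoing trial has total gain $Q_i$. A trial can begin in round $s$ only if $H_s=1$ and $\sum_{k\le s}H_k\le\alpha s$, so at most $\alpha t$ trials begin by time $t$. Consequently, $Z_t\ge\sum_iQ_i\ge0$ throughout the starting phase.

If PACE is started, then $Z_\sigma\ge B$. From then on the budget is at least $z$, which is nonnegative. This proves \eqref{eq:constraint}. Counting trials also shows that
\begin{equation}
 \E\sum_{t\le\sigma}g_t\ge-\E\sum_{t\le T}H_t=-\gamma T.
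 \label{eq:start-loss}
\end{equation}

\medskip\noindent\textit{Step 2: bound the gain missed in the starting phase.}
Fix $i\ge1$ and condition on $J_1,\ldots,J_T$. The path
\[
 S(t)=\sum_{s\le t}g_{s,i}\ind\{J_s=i\}
\]
is then deterministic, with increments at most one, while the coins $H_t$ remain independent. Fix an integer $x\ge1$. Suppose that $S$ reaches $B+2x$ or more, and let $t_x$ be the first time it does so.

For $j=x,\ldots,2x-1$, let $\tau_j$ be the last time $t<t_x$ with $S(t)\le j$. Then $S(\tau_j+1)\in(j,j+1]$. The $x$ rounds $\tau_j+1$ are therefore distinct and larger than $x$, and each has $J_{\tau_j+1}=i$. In addition,
\[
 S(t)-S(\tau_j)>0\quad(\tau_j<t\le t_x),\qquad S(t_x)-S(\tau_j)>B.
\]

Let $\mathcal E_x$ be the event that $\sum_{s\le t}H_s\le\alpha t$ for all $t\ge x$ and that $H_{\tau_j+1}=1$ for at least one $j$. On $\mathcal E_x$, take such a $j$. Unless the phase has already ended, arm $i$ is played in round $\tau_j+1$. By induction, its account after round $t$ is at least $S(t)-S(\tau_j)>0$ for $\tau_j<t\le\min\{t_x,\sigma\}$. Hence $\sigma\le t_x$, and so $S(\sigma)<B+2x+1$.

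By \eqref{eq:mgf}, $\exp(\sum_{s\le t}H_s-\alpha t/2)$ is a supermartingale. It exceeds $e^{\alpha x/2}$ if the first condition in $\mathcal E_x$ fails. Therefore
\[
 \Pbb\{S(\sigma)\ge B+2x+1\mid J_1,\ldots,J_T\}\le e^{-\alpha x/2}+(1-\gamma)^x\le2e^{-\gamma x}.
\]
This bound is trivial when $t_x$ does not exist. Integrating the tail gives
\[
 \E S(\sigma)\le B+3+4\sum_{x\ge1}e^{-\gamma x}\le\frac5\gamma.
\]
The event $\{t\le\sigma\}$ is independent of $J_t$, so $\E\sum_{t\le\sigma}g_{t,i}=K\,\E S(\sigma)\le5K/\gamma$. The same upper bound holds for arm $0$. Together with \eqref{eq:start-loss}, the expected regret against any fixed arm in the starting phase is at most
\[
 \frac{5K}\gamma+\gamma T\le6\sqrt{KT}+\frac{250K}\alpha.
\]

\medskip\noindent\textit{Step 3: bound the remaining regret.}
Since $\log(1+x^2)\le x$ for $x\ge0$,
\[
 \Lambda_B\le\log(16/7+\alpha^2T)\le1+\alpha\sqrt T.
\]
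Apply \eqref{eq:general-B} conditionally on the starting phase. The expected regret after time $\sigma$ is at most $7\sqrt{KT}+50\sqrt T+260K/\alpha$. Adding the two phases proves the theorem.
\end{proof}

\subsection{Minimax bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Theorem~5.1 of \citet{auer2002} shows that, for $K\ge2$, every $K$-armed bandit algorithm has expected regret at least $\min\{T,\sqrt{KT}\}/20$ on some fixed table of rewards in $[0,1]$. Map each reward $x$ to $(1+x)/2$, so that the default is never better than any other arm. Our learner induces a $K$-armed algorithm that replaces each default play by a play of arm $1$ and ignores its feedback. This replacement cannot increase regret. Hence some table forces $\Reg_T\ge\min\{T,\sqrt{KT}\}/40$.

Next, let $t_0=\min\{T,\lfloor K/(2\alpha)\rfloor\}\ge\min\{T,K/\alpha\}/4$. If every non-default reward is zero, \eqref{eq:constraint} permits at most $\alpha t_0\le K/2$ non-default plays by time $t_0$. The constraint holds with probability at least $3/4$. By averaging, some arm $j\ge1$ remains unplayed through time $t_0$ with probability at least $3/8$.

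Change every reward of arm $j$ to one. The probability of this event does not change. On it, each of the first $t_0$ rounds has regret at least $1/2$, and no round has negative regret against arm $j$. Thus $\Reg_T\ge3t_0/16$. The larger of the two lower bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
\textit{Step 1: construct the adversary.}
Let $\mathcal F_{t-1}$ be generated by the actions and rewards before round $t$. Define
\[
 P_t=\Pbb(I_t\ne0\mid\mathcal F_{t-1}),\qquad Y_t=Z_t+2.
\]
The quantity $P_t$ is determined by the learner's algorithm and the construction up to round $t-1$, so the adversary may use it. Let $\tau$ be the first time at which $Z_t\notin[0,m)$, with $\tau=T$ if there is none. In a round $t\le\tau$, set
\[
 \Delta_t=\begin{cases}0,&P_t\ge16\alpha Y_{t-1},\\ \mu_0/Y_{t-1},&P_t<16\alpha Y_{t-1}.\end{cases}
\]
Give all non-default arms one common $\operatorname{Bernoulli}(\mu_0+\Delta_t)$ reward, drawn with fresh randomness. Its mean lies in $[\mu_0,3/4]$, so its variance is at least $\mu_0/4$. After time $\tau$, give every arm the reward $\mu_0$. Comparing the learner with arm $1$ gives
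\begin{equation}
 \Reg_T\ge\E\sum_{t\le\tau}(1-P_t)\Delta_t.
 \label{eq:lb-regret}
\end{equation}

\medskip\noindent\textit{Step 2: charge the growth of the budget to regret.}
For $t\le\tau$, the increment $\zeta_t=Y_t-Y_{t-1}$ lies in $[-1/2,1]$ and satisfies
\[
 \E(\zeta_t\mid\mathcal F_{t-1})=\alpha\mu_0+P_t\Delta_t,
 \qquad \E(\zeta_t^2\mid\mathcal F_{t-1})\ge P_t\mu_0/4.
\]
We have $Y_{t-1}\ge2$, and $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$. Therefore
\[
 \E\Big(\log\frac{Y_t}{Y_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big)
 \le\frac{\alpha\mu_0+P_t\Delta_t}{Y_{t-1}}-\frac{P_t\mu_0}{16Y_{t-1}^2}.
\]
If $P_t\ge16\alpha Y_{t-1}$, the right-hand side is nonpositive. Otherwise it is at most $17\alpha\Delta_t$, and $P_t\le16\alpha(m+2)\le32\alpha m\le1/2$. In both cases it is at most $34\alpha(1-P_t)\Delta_t$. Summing and using \eqref{eq:lb-regret},
\begin{equation}
 \E\log(Y_\tau/2)\le34\alpha\Reg_T.
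 \label{eq:lb-log}
\end{equation}

\medskip\noindent\textit{Step 3: show that the budget must grow.}
Each increment has conditional mean at least $\alpha\mu_0$, so $\alpha\mu_0\E\tau\le\E Z_\tau\le m+1$. Hence
\[
 \Pbb(\tau=T)\le\frac{m+1}{\alpha\mu_0T}\le\frac3{16}.
\]
By assumption, $\Pbb(Z_\tau<0)\le1/4$. It follows that $\Pbb(Z_\tau\ge m)\ge1/2$. Since $Y_\tau\ge3/2$ always and $m\ge2$,
\[
 \E\log(Y_\tau/2)\ge\tfrac12\log(1+m/2)-\tfrac14\log(4/3)\ge\tfrac13\log(1+m/2).
\]
Combining this with \eqref{eq:lb-log} proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bounds follow from Theorems~\ref{thm:adaptive} and~\ref{thm:oblivious} and the trivial bound $\Reg_T\le T$. Theorem~\ref{thm:lower}(i) gives the oblivious lower bound. It also gives the adaptive one when $\sqrt{KT}+K/\alpha\ge T$.

In the remaining case, $\mathfrak R_T^{\mathrm{ad}}$ is at least a universal multiple of each of $\sqrt{KT}$, $K/\alpha$ and $\log(1+m/2)/\alpha$. The last of these follows from part (ii) if $m\ge2$, and is smaller than $K/\alpha$ if $m<2$. Finally,
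\[
 1+\alpha\mu_0T\le(1+\min\{\alpha\mu_0T,1/\alpha\})(1+\alpha^2T)\le128(1+m/2)(1+\alpha^2T),
\]
so
\[
 \frac{\log(1+\alpha\mu_0T)}\alpha\le\frac{\log128+\log(1+m/2)}\alpha+\sqrt T.
\]
Each term on the right is at most a universal multiple of $\mathfrak R_T^{\mathrm{ad}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blackbox}}

We use the following inequality of \citet{freedman1975}. Suppose a martingale starts at zero, has increments bounded by one in absolute value, and has total conditional variance at most $v$. Then it ever reaches $x>0$ with probability at most $\exp[-x^2/\{2(v+x)\}]$.

\begin{proof}
Write $g_t(u)=X_t(u)-X_t(0)$ and $\widetilde Z_t=\sum_{s\le t}g_s(I_s)+bt$. Since $b\le\alpha X_s(0)$, the constraint holds whenever $\widetilde Z_t\ge0$.

\medskip\noindent\textit{Step 1: analyze one stage.}
Condition on the history before a stage with parameters $q$ and $h$, and note that $h\ge D\ge1$. The stage has at most $\bar n=\lceil400h/b\rceil$ rounds, and $q\bar n\le800h^2/D$. Let $U_t$ and $U'_t$ indicate a call and a control. With sums running from the start of the stage, consider the four martingales
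\[
 \sum(U_t-q),\qquad\pm\sum(U_t-U_t')X_t(0),\qquad\sum(q-U_t)g_t(u).
\]
Each has increments bounded by one and total conditional variance at most $2q\bar n\le1600h^2/D$. Since $80h\le80h^2/D$, Freedman's inequality shows that each reaches $80h$ with probability at most $e^{-D}\le\delta$.

The reward functions on calls form an adaptive sequence for the base algorithm. We may therefore apply Assumption~\ref{ass:base} with the comparators $0$ and $u$. Outside an event of probability $6\delta$, these two guarantees hold and all four martingales stay below $80h$. The number of calls is then at most $q\bar n+80h\le880h^2/D$. So the base algorithm's regret against either comparator never exceeds $\sqrt{880}\,h\le80h$.

Let $S=\sum g_t(I_t)$ be the learner's gain since the start of the stage. Only calls contribute to $S$, and $\widehat S-S=\sum(U_t-U_t')X_t(0)$. Throughout the stage, we thus have
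\begin{equation}
 S\ge-80h,\qquad|\widehat S-S|\le80h,\qquad q\sum g_t(u)\le S+160h.
 \label{eq:stage}
\end{equation}
There are at most $\ell-1$ stages. With probability at least $1-6\ell\delta$, \eqref{eq:stage} holds in all of them, and the final copy of the base algorithm meets its guarantee against both $0$ and $u$. We work on this event.

\medskip\noindent\textit{Step 2: verify the constraint.}
We claim that every stage starts with $\widetilde Z\ge80h$. The first stage has $h\le2D$, and the initial default plays give $\widetilde Z\ge160D$. If the claim holds for a stage, then \eqref{eq:stage} keeps $\widetilde Z$ nonnegative during it.

If the stage ends because $\widehat S\ge400h$, then $S\ge320h$. If it ends after $\bar n$ rounds, then $S+b\bar n\ge320h$. In either case $\widetilde Z$ has increased by at least $320h$. The next stage has parameter $2h$, so the claim follows by induction.

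The last stage has $h=D/(2b)$ and leaves $\widetilde Z\ge160D/b$. After $n$ further rounds, $\widetilde Z$ has changed by at least $bn-\sqrt{Dn}\ge-D/(4b)$. It therefore remains nonnegative.

\medskip\noindent\textit{Step 3: bound the regret.}
Within a stage, $\widehat S\le400h+1\le401h$. By \eqref{eq:stage},
\[
 \sum g_t(u)\le\frac{641h}q=\frac{641D}b,\qquad -S\le80h\le\frac{40D}b.
\]
Each stage, including one cut short by the horizon, thus contributes at most $681D/b$. The initial default plays contribute at most $161D/b$, and the final copy of the base algorithm contributes at most $\sqrt{DT}$. The total is at most $\sqrt{DT}+681\ell D/b$. Substituting $b=\alpha\mu_0/2$ completes the proof.
\end{proof}

\end{document}
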